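# One More Candidate Never Hurts: Monotonicity and Sharp Rates for Importance Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance resampling draws $n$ candidates from a proposal and keeps one with probability proportional to its importance weight. It is the sampler behind soft best-of-$n$ alignment, importance weighted autoencoders and minimal random coding. Its usual guarantees are upper bounds that decrease with $n$. We prove that the error itself decreases, in every $f$-divergence and with no moment assumption, and that it is convex in $n$. If the weights are at most $M$, candidate $n+1$ removes at least a fraction $1/(n+M)$ of the error, which is sharp for every $n$ and $M$. We also determine the total variation error for every proposal and target with the same null sets, up to universal constants in the error and the budget. Monotonicity extends to batches drawn without replacement and to log-concave reward noise. It fails for exchangeable candidates, for batches drawn with replacement, and for general noise. Our main tool is the convex order.

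## 1. Introduction

Many tasks in machine learning call for a sample from a distribution $p$ that is known up to a constant, when only another distribution $q$ can be simulated. The target may be a posterior, a language model tilted by a reward, or a distribution of desirable training data. *Sampling importance resampling* (SIR; Rubin, 1987) is the simplest remedy: draw $n$ candidates from $q$, and return one with probability proportional to its weight $dp/dq$.

The law $q_n$ of the output equals $q$ when $n=1$ and tends to $p$ as $n$ grows. In practice $n$ is small, since each candidate may cost a full run of a generative model. This raises a basic question: *does one more candidate always bring the output closer to the target, and by how much?*

For a Markov chain that leaves $p$ invariant, monotonicity follows from data processing. For importance sampling estimates of a normalising constant, it follows from Jensen's inequality (Burda et al., 2016). Neither argument applies to $q_n$, which is the expectation of a ratio. To our knowledge, it was not known whether $q_{n+1}$ is always at least as accurate as $q_n$, even in Kullback–Leibler (KL) divergence or total variation (TV).

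### 1.1 Contributions and outline

Section 2 reviews earlier work and shows that a decreasing bound can hide an increasing error. We then prove the following.

- In Section 3, we show that for every $f$-divergence,
$$D_f(q_{n+1}\|p)\le\Big(1-\frac1{n+M}\Big)D_f(q_n\|p),$$
where $M\le\infty$ is the largest weight. The factor cannot be improved.
- In Section 4, we show that every such error is convex in $n$, and that the expected reward gap is completely monotone.
- In Section 5, we split the TV error into a term that no selection rule can avoid and a term specific to SIR, with matching lower bounds.
- In Section 6, we extend monotonicity to batches and noisy weights, and show where it stops.

## 2. Sampling by importance resampling

### 2.1 Three uses of one sampler

In *soft best-of-$n$ sampling* (Verdun et al., 2025), $q$ is a language model given a prompt. The target is $p\propto e^{r/\lambda}q$, for a bounded reward $r$ and a temperature $\lambda>0$. The usual alignment objective satisfies
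$$\mathcal J(\nu):=\mathbb E_\nu[r]-\lambda\,\mathrm{KL}(\nu\|q)=\mathcal J(p)-\lambda\,\mathrm{KL}(\nu\|p).\tag{1}$$

In *importance weighted autoencoders* (Burda et al., 2016), $p$ is the posterior and $q$ is the encoder. The posterior approximation implicitly used is $q_n$ (Cremer et al., 2017; Domke and Sheldon, 2018). Its evidence lower bound is the log-likelihood minus $\mathrm{KL}(q_n\|p)$.

In *minimal random coding* (Havasi et al., 2019), the sender transmits the selected index using $\log_2 n$ bits, and the receiver obtains a draw from $q_n$.

### 2.2 A short history of error bounds

Skare et al. (2003) showed that the pointwise relative error of $q_n$ is $O(1/n)$ under moment conditions. Agapiou et al. (2017) bounded the bias of self-normalised importance sampling, which gives $\mathrm{TV}(q_n,p)\le 6\,\mathbb E_q[(dp/dq)^2]/n$. Deligiannidis et al. (2024) studied this bias further for unbounded weights, and Verdun et al. (2025) gave an $O(1/n)$ bound in KL. Worst-case sample sizes for approximate sampling under divergence constraints were obtained by Block and Polyanskiy (2023) and Block and Shetty (2026).

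Exact comparisons at a finite budget are rarer. Cremer et al. (2017) proved $\mathrm{KL}(q_n\|p)\le\mathrm{KL}(q_1\|p)$. Laitinen and Vihola (2025) proved that the asymptotic variance of the *iterated* SIR Markov chain is convex in the number of proposals. Closest to our work, Kurennoy et al. (2026) proved on finite spaces that independent Metropolis–Hastings is at least as accurate as SIR in every $f$-divergence. Their theorem compares two algorithms at one budget, whereas we compare budgets.

### 2.3 Setting and notation

Let $p\ne q$ be mutually absolutely continuous probability measures on a measurable space. Write $w=dp/dq\in(0,\infty)$ and $M=\operatorname{ess\,sup}w\in(1,\infty]$. The algorithm only needs $w$ up to a constant.

Unless stated otherwise, the candidates $X_1,X_2,\dots$ are i.i.d. from $q$. We set $w_i=w(X_i)$, $S_n=w_1+\dots+w_n$ and $S_0=0$. The output law is
$$q_n(A)=\mathbb E\Big[\frac1{S_n}\sum_{i=1}^n w_i\mathbf 1_A(X_i)\Big].$$

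We write $W,W'$ for independent copies of $w(X)$ with $X$ drawn from the *target*, and define
$$\varphi(t)=\mathbb E[e^{-tw_1}],\qquad \psi(t)=-\varphi'(t)=\mathbb E[e^{-tW}].$$
Since $\varphi$ decreases from $1$ to $0$, it is the survival function of a positive variable with density $\psi$. Let $\tau_1,\tau_2,\dots$ be i.i.d. variables of this kind. They can be seen as arrival times in the exponential race that implements SIR (see e.g. Maddison, 2016).

By symmetry, $q_n$ has density $h_n(w(x))$ with respect to $p$, where
$$h_n(v)=\mathbb E\Big[\frac n{v+S_{n-1}}\Big]=n\int_0^\infty e^{-tv}\varphi(t)^{n-1}\,dt.\tag{2}$$
The function $h_n$ is smooth and strictly decreasing on $(0,\infty)$, with $h_n(\infty)=0$. Jensen's inequality gives
$$h_n(v)\ge \frac n{v+n-1}.\tag{3}$$

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(\nu\|p)=\mathbb E_p[f(d\nu/dp)]\in[0,\infty]$. This covers TV, $\chi^2$, squared Hellinger distance and both KL divergences. With $H_n=h_n(W)$, we have $\mathbb E[H_n]=1$ and $D_f(q_n\|p)=\mathbb E[f(H_n)]$.

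Finally, $V\preceq_{\rm CX}U$ means that $\mathbb E[f(V)]\le\mathbb E[f(U)]$ for every convex $f$. This is the *convex order*. It holds if and only if the means agree and $\mathbb E(V-\gamma)_+\le\mathbb E(U-\gamma)_+$ for all $\gamma$ (Shaked and Shanthikumar, 2007, Section 3.A).

### 2.4 Warm-up: a monotone bound is not a monotone error

Suppose for a moment that the candidates are only exchangeable, with marginal $q$, and let $R_n=S_n/n$. The density of $q_n$ at $x$ is then $\mathbb E[1/R_n\mid X_1=x]$. By Jensen's inequality and symmetry,
$$D_f(q_n\|p)\le\mathbb E[w_1f(1/R_n)]=\mathbb E[R_nf(1/R_n)].\tag{4}$$

The map $x\mapsto xf(1/x)$ is convex, and exchangeability implies $R_{n+1}\preceq_{\rm CX}R_n$ (Marshall and Proschan, 1965; see Mattei and Frellsen, 2022, for its use with importance weights and $f$-divergences). The right side of (4) is therefore nonincreasing. For $f(u)=u\log u$, it is the variational gap of Burda et al. (2016). The left side need not follow it.

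**Example 1 (exchangeability is not enough).** *There are an infinite exchangeable sequence of candidates on three points, a target $p$ and a convex $f$ such that $D_f(q_3\|p)<D_f(q_4\|p)$.*

All examples are proved in Appendix A. This one shows that a proof of monotonicity must use more than symmetry. Ours uses independence through the power $\varphi^{n-1}$ in (2).

## 3. The more candidates, the closer the law

### 3.1 Two elementary tools

We repeatedly use Chebyshev's association inequality: two monotone functions of one real variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise. The next two facts are also standard.

**Lemma 1.** *Let $U,V\ge0$ have mean one. If $\mathbb E[V\mathbf 1_{V>\gamma}]\le\mathbb E[U\mathbf 1_{V>\gamma}]$ for all $\gamma\ge0$, then $V\preceq_{\rm CX}U$.*

*Proof.* For $\gamma\ge 0$, we have $\mathbb E(V-\gamma)_+\le\mathbb E[(U-\gamma)\mathbf 1_{V>\gamma}]\le\mathbb E(U-\gamma)_+$. For $\gamma<0$, both ends equal $1-\gamma$. ∎

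**Lemma 2.** *Let $\mu$ be a measure on $(0,\infty)$, and let $\mu_a(dx)\propto e^{-ax}\mu(dx)$ be its normalised tilts. If $g$ is monotone, then $a\mapsto\int g\,d\mu_a$ is monotone in the opposite direction, wherever it is defined and finite.*

*Proof.* For $a<a'$, the density $d\mu_{a'}/d\mu_a$ is decreasing. Apply Chebyshev's inequality under $\mu_a$. ∎

### 3.2 The gain from one more candidate

Define
$$s_n=1-\operatorname{ess\,inf}H_n=1-h_n(M),\qquad \theta_n=s_{n+1}/s_n .$$
The number $s_n$ is the separation distance from $q_n$ to $p$. It lies in $(0,1]$, because $H_n$ is positive, nonconstant and has mean one. It turns out to govern all divergences at once.

**Theorem 1 (monotonicity, with the optimal rate).** *For every $n\ge1$,*
$$H_{n+1}-1\ \preceq_{\rm CX}\ \theta_n\,(H_n-1),\tag{5}$$
*and no smaller nonnegative constant can replace $\theta_n$. Moreover, with the convention $1/\infty=0$,*
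$$\theta_n\le1-\frac1{n+M}.\tag{6}$$

The first step of the proof shows that $H_{n+1}$ is a concave function of $H_n$. The second is the classical argument that such transformations reduce relative dispersion (Fellman, 1976). The third expresses $s_n$ through the second arrival time of the race.

*Proof.* **Step 1: comparing slopes.** By (2),
$$\frac{h_{n+1}'(v)}{h_n'(v)}=\frac{n+1}n\cdot\frac{\int_0^\infty\varphi(t)\,e^{-tv}\,t\varphi(t)^{n-1}dt}{\int_0^\infty e^{-tv}\,t\varphi(t)^{n-1}dt}.$$
This ratio is bounded. Since $\varphi$ decreases, Lemma 2 shows that it is nondecreasing in $v$.

For $v<M$, put $u_n(v)=h_n(v)-h_n(M)=\int_v^M|h_n'|$. Then $k(v)=u_{n+1}(v)/u_n(v)$ is the average of the ratio above over $(v,M)$, with weight $|h_n'|$. Hence $k$ is also bounded and nondecreasing. If $M<\infty$, extend $u_n$ and $k$ to $M$ by continuity.

**Step 2: the convex order.** Let
$$U=\frac{u_n(W)}{s_n}=1+\frac{H_n-1}{s_n},\qquad V=\frac{u_{n+1}(W)}{s_{n+1}}=1+\frac{H_{n+1}-1}{s_{n+1}}.$$
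Both are nonnegative with mean one, and $V=Uk(W)/\theta_n$. Each event $\{V>\gamma\}$ has the form $\{W<v\}$. Chebyshev's inequality under the probability $U\,d\mathbb P$ gives
$$\mathbb E[V\mathbf 1_{W<v}]\le\frac{\mathbb E[Uk(W)]}{\theta_n}\,\mathbb E[U\mathbf 1_{W<v}]=\mathbb E[U\mathbf 1_{W<v}].$$
By Lemma 1, $V\preceq_{\rm CX}U$. Subtracting one and multiplying by $s_{n+1}$ gives (5).

Suppose that (5) holds with another constant $\theta\ge0$. The larger variable in the convex order has the smaller essential infimum, so $-\theta s_n\le-s_{n+1}$. Thus $\theta\ge\theta_n$.

**Step 3: the rate.** If $M=\infty$, then $s_n=1$ for all $n$ and (6) holds. Let $M<\infty$, and define
$$J_n=(n+M-1)h_n(M)-n=M-1-(n+M-1)s_n.$$
Inequality (6) says exactly that $J_n\le J_{n+1}$. We have $J_1=0$. For $n\ge2$, symmetry and independence give
$$J_n=n\,\mathbb E\Big[\frac{n-1-S_{n-1}}{M+S_{n-1}}\Big]=n(n-1)\,\mathbb E\Big[\frac{1-w_1}{M+S_{n-1}}\Big]=n(n-1)\int_0^\infty e^{-tM}(\varphi-\psi)\,\varphi^{n-2}\,dt.$$
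The second smallest of $\tau_1,\dots,\tau_n$, denoted $\tau_{2:n}$, has density $n(n-1)(1-\varphi)\varphi^{n-2}\psi$. Therefore
$$J_n=\mathbb E[\kappa(\tau_{2:n})],\qquad \kappa(t)=\frac{e^{-tM}}{\psi(t)}\cdot\frac{\varphi(t)-\psi(t)}{1-\varphi(t)}.$$

We claim that both factors of $\kappa$ are nonnegative and nonincreasing. This is clear for the first, which equals $1/\mathbb E[e^{t(M-W)}]$. The second is nonnegative because $\varphi(t)-\psi(t)=\mathbb E[(1-w_1)e^{-tw_1}]\ge0$, by Chebyshev's inequality. Since $\varphi(0)=\psi(0)=1$, it also satisfies
$$1+\frac{\varphi(t)-\psi(t)}{1-\varphi(t)}=\frac{1-\psi(t)}{1-\varphi(t)}=\frac{\int_0^t(-\psi'/\psi)\,\psi}{\int_0^t\psi}.$$
The function $-\psi'(t)/\psi(t)=\mathbb E[We^{-tW}]/\mathbb E[e^{-tW}]$ is nonincreasing by Lemma 2, and so is its running average. This proves the claim.

It follows that $J_2\ge0=J_1$. For $n\ge2$, we have $\tau_{2:n+1}\le\tau_{2:n}$, which gives $J_{n+1}\ge J_n$. ∎

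**Corollary 1 (every divergence decreases).** *For every $f$-divergence and every $n\ge1$,*
$$D_f(q_{n+1}\|p)\le\Big(1-\frac1{n+M}\Big)D_f(q_n\|p).$$
*If $M<\infty$, both $(n+M-1)D_f(q_n\|p)$ and $(n+M-1)^2\chi^2(q_n\|p)$ are nonincreasing in $n$.*

*Proof.* Use (5), (6) and the convexity bound $f(1+\theta_n(u-1))\le\theta_nf(u)$. For $f(u)=(u-1)^2$, the factor is $\theta_n^2$. ∎

In words, *candidate $n+1$ removes at least a fraction $1/(n+M)$ of the remaining error*. This fraction is the best possible.

**Example 2 (the rate is sharp).** *For every $n\ge1$ and $1<M<\infty$, there are pairs $(p,q)$ on two points, with largest weight $M$, for which $\mathrm{TV}(q_{n+1},p)/\mathrm{TV}(q_n,p)$ is arbitrarily close to $1-1/(n+M)$.*

## 4. Diminishing returns

We now show that each candidate helps at most as much as the previous one.

**Theorem 2 (complete monotonicity and convexity).**

1. *Let $g$ be nondecreasing, with $g(w)$ integrable under $p$ and $q$. There is a finite nonnegative measure $\mu_g$ on $(0,1)$ such that, for all $n\ge1$,*
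$$\mathbb E_p[g(w)]-\mathbb E_{q_n}[g(w)]=\int u^{n-1}\mu_g(du).\tag{7}$$
2. *For every $f$-divergence and $n\ge2$,*
$$2D_f(q_n\|p)\le D_f(q_{n-1}\|p)+D_f(q_{n+1}\|p).$$
3. *For every $f$-divergence and $n\ge1$,*
$$D_f(q_n\|q)\le D_f(q_{n+1}\|q)\le D_f(p\|q).$$

*Proof.* Let $p_t=e^{-tw}p/\psi(t)$ and $T_n=\min_{i\le n}\tau_i$. The variable $T_n$ has survival function $\varphi^n$ and density $n\varphi^{n-1}\psi$. Hence (2) says that $q_n=\mathbb E[p_{T_n}]$.

The function $b(t)=\mathbb E_p[g(w)]-\mathbb E_{p_t}[g(w)]$ is continuous and vanishes at zero. It is nondecreasing by Lemma 2. The left side of (7) equals
$$\mathbb E[b(T_n)]=\int_0^\infty\varphi(t)^n\,db(t).$$
Let $\mu_g$ be the image of $\varphi\,db$ under $\varphi$. Its mass is the value of this integral at $n=1$, which is finite. This proves part 1.

The superlevel sets of $dq_n/dp$ have the form $L=\{w<v\}$. By (7) with $g=\mathbf 1_{[v,\infty)}$, the sequence $q_n(L)$ is convex in $n$. Lemma 1 then gives $H_n\preceq_{\rm CX}(H_{n-1}+H_{n+1})/2$. Part 2 follows from the convexity of $f$.

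Finally, $dq_n/dq=wh_n(w)$, and $vh_n(v)=n\,\mathbb E[v/(v+S_{n-1})]$ is nondecreasing. Each superlevel set $A$ of this density thus has an indicator that is nondecreasing in $w$. By (7), $q_n(A)\le q_{n+1}(A)\le p(A)$. Applying Lemma 1 under $q$ gives part 3. ∎

These results translate directly to the settings of Section 2.1.

**Alignment.** By (1), the objective $\mathcal J(q_n)$ is nondecreasing and concave in $n$, for every prompt, reward and temperature. A total budget is therefore split optimally across prompts by always giving the next candidate to the prompt with the largest marginal gain. Taking $g=\lambda\log$ in (7) shows that the gap in expected reward is a mixture of geometric sequences.

**Variational inference.** The evidence lower bound of the implicit posterior $q_n$ is nondecreasing in $n$, and concave where it is finite.

**Blockwise decoding.** Suppose that block $j$ of a sequence is drawn by SIR with $n_j$ candidates, using the exact conditional weights given the prefix. By the chain rule, $\mathrm{KL}(p\|\text{output})$ is a sum of one-block divergences, averaged over prefixes drawn from $p$. It is therefore nonincreasing and convex in each $n_j$.

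## 5. How large is the error?

### 5.1 Two sources of error

Any rule that returns one of $n$ candidates must return a point of $A$ when all of them lie in $A$. Its TV error is thus at least
$$\Delta_n=\sup_A\{q(A)^n-p(A)\}.$$
This quantity also appears in multi-draft speculative decoding (Hu et al., 2025). SIR pays a second price, which measures how unequal the weights are *under the target*:
$$\Gamma_n=\mathbb E\Big[\frac{|W-W'|}{W+W'+2n}\Big].$$
Together, these two terms account for the whole error.

**Theorem 3 (the error on every instance).** *For every pair $(p,q)$ and every $n\ge2$,*
$$\max\{\Delta_n,\ \Gamma_n/4\}\ \le\ \mathrm{TV}(q_n,p)\ \le\ 4\Delta_{\lfloor n/2\rfloor}+550\,\Gamma_n.$$

*Proof.* Write $d(v,v')=|v-v'|/(v+v'+2n)$, so that $\Gamma_n=\mathbb E[d(W,W')]$.

**Lower bound.** Only the term $\Gamma_n/4$ remains to be justified. By (2),
$$(v+n-1)h_n(v)=n\int_0^\infty\big(e^t\varphi(t)\big)^{n-1}\,(v+n-1)e^{-t(v+n-1)}\,dt.$$
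The function $e^t\varphi(t)=\mathbb E[e^{t(1-w_1)}]$ is convex with derivative zero at the origin, so it is nondecreasing. By Lemma 2, $(v+n-1)h_n(v)$ is nonincreasing. For $v<v'$, this yields
$$\frac{h_n(v)-h_n(v')}{h_n(v)+h_n(v')}\ge\frac{v'-v}{v+v'+2n-2}\ge d(v,v').$$
For $a,a'>0$, we have $|a-a'|/(a+a')\le|a-1|+|a'-1|$. Indeed, this follows from the triangle inequality if $a+a'\ge1$, and otherwise the right side exceeds one. Hence $\Gamma_n\le2\,\mathbb E|H_n-1|=4\,\mathrm{TV}(q_n,p)$.

**Upper bound.** Let $\omega$ be a median of $W$, and put $B=\{w\le\omega/2\}$ and $b=p(B)$. For $v\le v'$, the function $d(v,v')$ decreases in $v$ and increases in $v'$. Restrict the expectation $\Gamma_n=2\,\mathbb E[d(W,W')\mathbf 1_{W<W'}]$ first to $\{W\le\omega<W'\}$, and then to $\{W\le\omega/2,\ W'\ge\omega\}$. This gives
$$\Gamma_n\ge\mathbb E[d(\omega,W)\mathbf 1_{W>\omega}],\qquad \Gamma_n\ge\frac{b\,\omega}{3\omega+4n}.\tag{8}$$

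*Case $b\ge1/4$.* For $v>\omega$,
$$\frac v{v+n}-\frac\omega{\omega+n}\le\frac{v-\omega}{v+n}\le2d(\omega,v).$$
Using (3) and then (8),
$$\mathrm{TV}(q_n,p)=\mathbb E(1-H_n)_+\le\mathbb E\Big[\frac W{W+n}\Big]\le\frac\omega{\omega+n}+2\Gamma_n\le18\,\Gamma_n.$$

*Case $b<1/4$.* Now $p(\omega/2<w\le\omega)\ge1/4$, so $\alpha:=q(B^c)\ge1/(4\omega)$. Let $K\sim\mathrm{Bin}(n-1,\alpha)$ count the points among $X_1,\dots,X_{n-1}$ that lie outside $B$. Write $h_n=g_0+g_1$, where $g_0$ and $g_1$ are the contributions of $\{K=0\}$ and $\{K\ge1\}$ to the expectation in (2). With $\beta=\mathbb E[g_0(W)]$, the triangle and Jensen inequalities give
$$2\,\mathrm{TV}(q_n,p)=\mathbb E|H_n-1|\le\mathbb E|g_1(W)-g_1(W')|+2\beta.\tag{9}$$

We first treat $g_1$. For $S>0$,
$$\Big|\frac n{v+S}-\frac n{v'+S}\Big|\le\frac{n|v-v'|}{S(v+v'+S)}\le d(v,v')\Big(\frac nS+\frac{2n^2}{S^2}\Big).$$
On $\{K\ge1\}$, we have $S_{n-1}\ge\omega K/2$, as well as $1/K\le2/(K+1)$ and $1/K^2\le6/((K+1)(K+2))$. The binomial law satisfies
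$$\mathbb E\Big[\frac1{K+1}\Big]\le\frac1{n\alpha},\qquad\mathbb E\Big[\frac1{(K+1)(K+2)}\Big]\le\frac1{n(n+1)\alpha^2}.$$
Combining these estimates,
$$\mathbb E|g_1(W)-g_1(W')|\le\Big(\frac4{\omega\alpha}+\frac{48}{(\omega\alpha)^2}\Big)\Gamma_n\le784\,\Gamma_n.\tag{10}$$

Next, $\beta$ is the probability that all unselected candidates lie in $B$. This requires that at most one of the $n$ candidates lie outside $B$. With $y=n\alpha$, we get $\beta\le(1+y)(1-\alpha)^{n-1}$.

Let $j=\lfloor n/2\rfloor$. The definition of $\Delta_j$, inequality (8) and the bound $1/\omega\le4\alpha$ give
$$(1-\alpha)^j\le\Delta_j+b\le\Delta_j+(3+4n/\omega)\Gamma_n\le\Delta_j+16(1+y)\Gamma_n.$$
Also $(1-\alpha)^{n-1-j}\le e^{1-y/2}$, since $n-1-j\ge n/2-1\ge0$. For $y\ge0$, we have $(1+y)e^{1-y/2}\le2\sqrt e$ and $(1+y)^2e^{1-y/2}\le16/\sqrt e$. Therefore $\beta\le4\Delta_j+156\,\Gamma_n$. Inserting this and (10) into (9) completes the proof. ∎

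We have not tried to optimise the constants.

### 5.2 Rates, and a warning about proposals

By monotone convergence, $2n\Gamma_n\to\mathbb E|W-W'|$, which is finite exactly when $\mathbb E[W]=\mathbb E_q[w^2]$ is. Conversely, (3) gives $\mathrm{TV}(q_n,p)\le\mathbb E[W]/n$. Thus *the TV error is $O(1/n)$ if and only if the weights have finite variance*.

For bounded rewards, we also obtain the exact order of the alignment regret. It is $1/n^2$, as the expansions of Skare et al. (2003) suggest, and the bounds hold at every budget.

**Corollary 2 (the KL rate).** *If $M<\infty$ and $n\ge2$, both $\mathrm{KL}(q_n\|p)$ and $\mathrm{KL}(p\|q_n)$ lie between*
$$\frac{(\mathbb E|W-W'|)^2}{32\,(n+M)^2}\qquad\text{and}\qquad\frac{M^2\,\chi^2(q\|p)}{n\,(n+M-1)}.$$

*Proof.* For the lower bound, combine Pinsker's inequality, Theorem 3 and $\Gamma_n\ge\mathbb E|W-W'|/(2n+2M)$.

For the upper bound, $\log u\le u-1$ shows that the two divergences are at most $\mathbb E[(H_n-1)^2]$ and $\mathbb E[(H_n-1)^2/H_n]$ respectively. Corollary 1 gives $\mathbb E[(H_n-1)^2]\le M^2\chi^2(q\|p)/(n+M-1)^2$, and (3) gives $H_n\ge n/(n+M-1)$. ∎

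The bound (4) improves whenever i.i.d. weights become smaller in the convex order. Because of the term $\Gamma_n$, the true error does not.

**Example 3 (a better proposal can give a worse sampler).** *For every $n\ge7$, there are a target $p$ and proposals $q,q'$ such that $D_f(q'\|p)\le D_f(q\|p)$ for every $f$, yet $\mathrm{TV}(q_n',p)>\mathrm{TV}(q_n,p)$.*

## 6. Batches and noisy weights

Data selection methods keep $m$ candidates out of $n$, by resampling without replacement (Xie et al., 2023). This amounts to adding independent standard Gumbel variables to the log-weights and keeping the $m$ largest scores (see e.g. Kool et al., 2019). Allowing other perturbations lets us treat noisy weights at the same time.

Let $G_1,G_2,\dots$ be i.i.d. with density $\varrho$, independent of the candidates, and set $Y_i=\log w_i+G_i$. Let $q_{n,m}$ be the joint law of the $m$ highest-scoring candidates among the first $n$, listed by decreasing score.

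**Theorem 4 (larger pools give better batches).** *Suppose that $\varrho$ is log-concave and that $y\mapsto e^y\varrho(y)$ is nondecreasing. For all $n\ge m\ge1$ and every $f$-divergence,*
$$D_f(q_{n+1,m}\|p^{\otimes m})\le D_f(q_{n,m}\|p^{\otimes m}).$$

*Proof.* Given the scores, the candidates are independent with laws $\pi_{Y_i}$, where $\pi_y\propto\varrho(y-\log w)\,q$. Writing $Y_{(1)}>\dots>Y_{(m)}$ for the top scores,
$$q_{n,m}=\mathbb E[\pi_{Y_{(1)}}\otimes\dots\otimes\pi_{Y_{(m)}}].\tag{11}$$

By the second assumption, $d\pi_y/dp\propto\varrho(y-\log w)/w$ is nonincreasing in $w$. The density of $q_{n+1,m}$ with respect to $p^{\otimes m}$ is therefore a coordinatewise nonincreasing function of the $m$ weights. Each of its superlevel sets $L$ is stable under decreasing these weights.

By log-concavity, for $y<y'$ and $\ell<\ell'$,
$$\varrho(y-\ell)\varrho(y'-\ell')\ge\varrho(y-\ell')\varrho(y'-\ell).$$
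Take $\ell=\log w(x)$ and $\ell'=\log w(x')$, and integrate against $q\otimes q$ over $\{w(x)\le v<w(x')\}$. We obtain
$$\pi_y(w\le v)\,\pi_{y'}(w>v)\ge\pi_y(w>v)\,\pi_{y'}(w\le v),$$
that is, $\pi_{y'}(w\le v)\le\pi_y(w\le v)$.

Coupling the weights through their quantiles now shows that $(\pi_{y_1}\otimes\dots\otimes\pi_{y_m})(L)$ is nonincreasing in each $y_j$. Adding a candidate can only raise each $Y_{(j)}$, so (11) gives $q_{n+1,m}(L)\le q_{n,m}(L)$. Lemma 1 concludes. ∎

The Gumbel density satisfies both assumptions, since it is log-concave and $e^y\varrho(y)=\exp(-e^{-y})$. Both assumptions are preserved by convolution with a log-concave density. Theorem 4 thus covers *SIR without replacement, including when the log-weights or rewards carry i.i.d. Gaussian, Laplace or uniform noise*. Two natural extensions are false.

**Example 4 (replacement breaks monotonicity).** *If two points are resampled with replacement, an $f$-divergence from their joint law to $p^{\otimes2}$ can be larger for $n=100$ than for $n=10$.*

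**Example 5 (unbiased noise can break monotonicity).** *For every pair $(p,q)$ with $M<\infty$, there is an i.i.d. positive noise with mean one such that, when it multiplies the weights, the TV error of SIR is not nonincreasing in $n$.*

## 7. Conclusion

With independent candidates and exact positive weights, importance resampling improves with every candidate in every $f$-divergence, and its returns diminish. We found the optimal guaranteed improvement per candidate, and the TV error of each instance up to universal constants in the error and the budget.

Several questions remain. Our conditions on the noise are sufficient, but we have not characterised all noise laws that preserve monotonicity. Example 1 rules out general exchangeable candidates, though particular stratified or antithetic schemes may behave better. For blockwise decoding, we only treated one KL divergence, and only with exact conditional weights.

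## Appendix A. Proofs of the examples

**Example 1.** Toss a fair coin once. On heads, draw all candidates independently and uniformly from $\{a,b\}$. On tails, do the same on $\{a,c\}$. Then $q=(1/2,1/4,1/4)$. Take $p=(1/6,1/6,2/3)$, so that the weights are proportional to $(1,2,8)$. With $K\sim\mathrm{Bin}(n,1/2)$,
$$q_n(b)=\frac12\,\mathbb E\Big[\frac{2K}{n+K}\Big],\qquad q_n(c)=\frac12\,\mathbb E\Big[\frac{8K}{n+7K}\Big].$$
This gives $q_3=(829,833,1058)/2720$. The largest value of $dq_3/dp$ is $147/80$, attained at $b$. Since $q_4(b)=351/1120>343/1120=q_3(b)$, the choice $f(u)=(u-147/80)_+$ gives $D_f(q_3\|p)=0<D_f(q_4\|p)$. ∎

**Example 2.** Let $w=M$ with $q$-probability $\varepsilon<1/M$, and $w=(1-\varepsilon M)/(1-\varepsilon)$ otherwise. Then $\mathrm{TV}(q_n,p)=\varepsilon Ms_n$. As $\varepsilon\to0$, we have $S_{n-1}\to n-1$ in probability, so $s_n\to(M-1)/(n+M-1)$. ∎

**Example 3.** For small $\varepsilon>0$, take
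$$p=(2\varepsilon,\tfrac12-\varepsilon,\tfrac12-\varepsilon),\qquad q=(\tfrac12,\tfrac14,\tfrac14),\qquad q'=(2\varepsilon,\tfrac14,\tfrac34-2\varepsilon).$$
The weight $w=dp/dq$ takes only the values $4\varepsilon$ and $2-4\varepsilon$, and $w'=dp/dq'$ lies between them. Both have mean one under their own proposals, so $w'\preceq_{\rm CX}w$. Since $D_f(q\|p)=\mathbb E_q[wf(1/w)]$, the first claim follows.

As $\varepsilon\to0$, we have $\mathrm{TV}(q_n,p)\to2^{-n}$, while the value of $\Gamma_n$ for $q'$ tends to $1/(3n+4)$. By Theorem 3, $\liminf\mathrm{TV}(q_n',p)\ge1/(12n+16)$. This exceeds $2^{-n}$ for $n\ge7$. ∎

**Example 4.** Let $q$ be uniform on $[0,1]$, with weights proportional to $C$ on $[0,0.01]$ and to $1$ elsewhere. Let $\nu_n$ be the joint law of the two draws. Its singular part with respect to $p^{\otimes2}$ lies on the diagonal and has mass $c_n=\mathbb E[\sum_iw_i^2/S_n^2]$. The $f$-divergence associated with $f(u)=(u-\gamma)_+$, singular part included, is $\sup_A\{\nu_n(A)-\gamma p^{\otimes2}(A)\}$. It tends to $c_n$ as $\gamma\to\infty$.

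With $K\sim\mathrm{Bin}(n,0.01)$, we have $c_n\to0.99^n/n+\mathbb E[K^{-1}\mathbf 1_{K\ge1}]$ as $C\to\infty$. This limit is at most $0.2$ for $n=10$, and at least $0.99^{99}>0.36$ for $n=100$. Take $C$ large, then $\gamma$ large. ∎

**Example 5.** Fix an integer $N\ge2$. Multiply each weight independently by $C$ with probability $N^{-2}$, and by $1$ otherwise. Rescaling this noise to have mean one does not change the sampler. As $C\to\infty$, the output law converges in TV to
$$\mathbb P(K=0)\,q_n+\sum_{k\ge1}\mathbb P(K=k)\,q_k,\qquad K\sim\mathrm{Bin}(n,N^{-2}).$$
For $n=N$, its TV error is at most $\mathrm{TV}(q_N,p)+1/N$, which tends to zero as $N\to\infty$ by Corollary 1.

For $n=N^2$, we have $\mathbb P(K=1)\ge1/e$. By (7), every $q_k$ gives the set $\{w>1\}$ at most its $p$-mass, and $q_1$ falls short by $\mathrm{TV}(q,p)$. The error is thus at least $\mathrm{TV}(q,p)/e$. Take $N$ large, then $C$ large. ∎
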